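\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eff}{\mathcal{C}(i\rightarrow j)}

\title{The Trade-off between Sample Size and Running Time in Causal Inference
under Structure Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear Gaussian causal models with equal error variances, every causal effect
can be computed from the covariance matrix in polynomial time. Confidence regions
that account for the unknown graph, however, have relied on a search through all
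causal orderings. We determine how much of this search is needed. For
well-conditioned models of bounded degree with $d$ variables and $n$ observations,
we construct finite-sample confidence regions in time
$\exp(\widetilde O(d/\sqrt n))$, up to polynomial factors. They require neither
faithfulness nor a minimal edge strength. They are short whenever the effect is
stable under small perturbations of the covariance matrix, starting at $n$ of order
$\log d$. We then show that the exponent is optimal. For $n=d^\gamma$ with any
$0<\gamma<2$, the randomized exponential time hypothesis rules out time
$\exp(d^{1-\gamma/2-\epsilon})$, even for a rough point estimate of one stable
effect. For polynomial-time methods the loss in sample size is exponential: unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, they need $d^{2-\epsilon}$ observations for a
task that can be solved with $O(\log d)$.

\medskip\noindent
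\textbf{MSC:} Primary 62D20, 62H22; secondary 68Q17.\\
\textbf{Keywords:} confidence intervals, causal effects, linear structural equation
models, equal error variances, computational lower bounds.
\end{abstract}

\section{Introduction}

A causal effect estimated from observational data depends on a causal graph, and
this graph often has to be learned from the same data. Its direction of influence
may then be in doubt as much as its size. A reliable analysis has to consider every
graph that the data leave plausible, which is a computational problem as well as a
statistical one.

Linear Gaussian models with equal error variances appear to be the most favorable
setting for such an analysis. Their graph is identifiable \cite{PB}, and a greedy
ordering of conditional variances recovers it from the covariance matrix
\cite{CDW,GH}. For bounded degree, $O(\log d)$ observations suffice
\cite{CDW,GTA,DKY}. These sample size bounds assume that all nonzero edge weights are
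bounded away from zero. They thus exclude the weak edges that give rise to structure
uncertainty.

Strieder and Drton \cite{SD}, extending the bivariate results of \cite{SFHD}, avoid
this assumption by inverting tests over all causal orderings. Their computations
reach twelve variables. Dual likelihood speeds up the work for each ordering, but the
search itself remains the bottleneck \cite{SDdual}. Under other model assumptions,
there are confidence sets based on testing orderings \cite{WKD} or on resampling
\cite{CGM}, and bounds on the length of valid intervals \cite{Zhao}. These works
leave open how much computation an informative conclusion requires.

In this article, we answer that question for well-conditioned models of bounded
degree. We call an effect stable if all equal-variance models with a nearby
covariance matrix have nearly the same effect. The following running times suffice
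to locate a stable effect to a fixed accuracy, with a valid confidence statement.
\begin{center}
\begin{tabular}{ll}
\toprule
sample size & running time\\
\midrule
$n=C\log d$ & $\exp(d^{1+o(1)})$\\
$n=d^\gamma$, $0<\gamma<2$ & $\exp(d^{1-\gamma/2+o(1)})$\\
$n\ge d^2\log d$ & polynomial\\
\bottomrule
\end{tabular}
\end{center}
Under the randomized exponential time hypothesis, no smaller exponent than $1$ in the
first row, or $1-\gamma/2$ in the second, is attainable for all degree bounds. The
lower bound applies to every estimator. The estimator need not fit a graph or
certify its answer. It only has to decide the direction of one strong edge in a
correctly specified model.

Earlier hardness results are of a different kind. Learning general Bayesian networks
is NP-hard even with unlimited data \cite{CHM}, whereas our problem becomes easy when
the covariance matrix is known. Gaps between statistical and computational rates are
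usually derived from average-case conjectures \cite{BR}, or proved for restricted
classes of algorithms. Examples of the latter are the subexponential trade-off for
sparse principal components \cite{DKWB} and recent bounds for robust confidence sets
\cite{DGKL}. Like the result of \cite{ZWJ} for sparse regression, ours uses only a
worst-case assumption. Its closest combinatorial relative is the NP-completeness of
acyclic orientation under degree constraints \cite{KP}.

Section~\ref{sec:background} introduces the model and the notion of stability.
Section~\ref{sec:upper} constructs the confidence regions, and
Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:discussion}
discusses the scope of the results.

\section{Background}\label{sec:background}

This section fixes the model, the target and the meaning of running time.

\subsection{Linear Structural Equation Models}

We observe $n$ independent copies of a vector $X\in\R^d$, $d\geq2$, that solves
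\[
X=BX+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I).
\]
The graph with an edge $l\to k$ whenever $B_{k,l}\ne0$ is a directed acyclic graph
(DAG). With $L=(I-B)^{-1}$, the covariance matrix is $\Sigma=\sigma^2LL^T$ and the
precision matrix is $K=\sigma^{-2}(I-B)^T(I-B)$. Let $\mathcal M$ be the set of all
such covariance matrices. Each $\Sigma\in\mathcal M$ determines $(B,\sigma^2)$
\cite{PB,CDW}. Hence it determines the total causal effect
$\eff=\mathcal C_\Sigma(i\to j)=L_{j,i}$.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.
Conditional covariances are denoted by $\Sigma_{k,l|S}$. For an ordering $\pi$ of the
nodes, $S_\pi(k)$ is the set of predecessors of $k$. Successive regressions factor
any positive definite matrix as
\begin{equation}\label{eq:chol}
\Sigma=L_\pi\operatorname{diag}(\Sigma_{k,k|S_\pi(k)})L_\pi^T,\qquad
(L_\pi)_{j,i}=\psi_\pi(\Sigma):=\frac{\Sigma_{j,i|S_\pi(i)}}{\Sigma_{i,i|S_\pi(i)}},
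\end{equation}
where $L_\pi$ is unit lower triangular in the ordering $\pi$. In particular, the
conditional variances have product $\det\Sigma$. If $\pi$ is a causal ordering for
$\Sigma\in\mathcal M$, they all equal $\sigma^2$ and $\psi_\pi(\Sigma)=\eff$. In
terms of the set $U$ of successors of $k$,
\begin{equation}\label{eq:pivot}
1/\Sigma_{k,k|S_\pi(k)}=K_{k,k}-K_{k,U}(K_{U,U})^{-1}K_{U,k}.
\end{equation}

Conditional variances and regression coefficients are reciprocals and ratios of
entries of inverted principal submatrices. On matrices with spectrum in a fixed
compact subset of $(0,\infty)$, they are therefore Lipschitz in $\|\cdot\|$,
uniformly in $d$ and in the conditioning set. We call this the \emph{Lipschitz
property}.

Let $\mathcal P(d,s,\Lambda)$ consist of all $\Sigma\in\mathcal M$ with spectrum in
$[1/\Lambda,\Lambda]$ whose DAG has at most $s$ edges at each node. Edge weights may
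be arbitrarily small. In this class $\sigma^2\in[1/\Lambda,\Lambda]$, and each row of
$K$ has at most $s^2+1$ nonzero entries.

\subsection{Stable Causal Effects}

We measure the stability of the effect by
\[
\omega_\Sigma(\tau):=\sup\big\{|\mathcal C_{\Sigma'}(i\to j)-\mathcal C_\Sigma(i\to j)|:
\Sigma'\in\mathcal M,\ \|\Sigma'-\Sigma\|\le\tau\big\}.
\]
This is the uncertainty about the effect that remains when $\Sigma$ is known up to
$\tau$ and all DAGs are considered.

\begin{example}
Let $d=2$ and $\sigma^2=1$, with an edge $i\to j$ of weight $\beta$. Reversing the
edge exchanges the two diagonal entries $1$ and $1+\beta^2$ of $\Sigma$. Thus
$\omega_\Sigma(\beta^2)\ge|\beta|$, and the direction can only be resolved at an
accuracy finer than $\beta^2$.
\end{example}

\subsection{Running Time}

A procedure is a randomized Turing machine that reads binary digits of the
observations. In time $T$ it reads at most $T$ digits of each. For the
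well-conditioned Gaussian laws that we simulate, these digits can be generated in
time polynomial in $(T,n,d)$ with negligible error in total variation. We suppress
this rounding.

The \emph{randomized exponential time hypothesis} (rETH) asserts that no
bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with
$m$ clauses in time $2^{o(m)}$. By the sparsification lemma \cite{IPZ}, it makes no
difference whether clauses or variables are counted.

\section{Confidence Regions via Guided Search}\label{sec:upper}

In this section, we show that a small family of orderings can replace the set of all
orderings. Constants $c,C>0$ depend only on $(s,\Lambda)$ and may change from line to
line.

\subsection{The Algorithm}

We start from the top-down method of \cite{CDW}, which repeatedly selects a node of
small conditional variance. A \emph{hint} is an ordered pair $(p,k)$ that forbids
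placing $k$ before $p$. Algorithm~\ref{alg} runs a threshold version of the method
once for every small set of hints. It uses an estimate $\tilde\Sigma$ of
$\Sigma/\sigma^2$ and its error bound $\delta=C_0\sqrt{\log(d/\alpha)/n}$, both given
by Lemma~\ref{lem:pilot} below.

\begin{algorithm}[ht]
\caption{Confidence region for $\eff$}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\tilde\Sigma$, $\delta$, accuracy $\tau$, tolerance $\eta$, budget $h$
\For{every set $A$ of at most $h$ hints}
  \State $S\gets\emptyset$
  \While{some $k\notin S$ has $\tilde\Sigma_{k,k|S}\le1+\delta$ and $p\in S$ for all $(p,k)\in A$}
    \State place the smallest such $k$ next, and add it to $S$
  \EndWhile
  \State accept the resulting $\pi$ if it is complete and
         $\tilde\Sigma_{k,k|S_\pi(k)}\ge1-\eta$ for all $k$
\EndFor
\State \textbf{return} $\hat C=\bigcup_{\pi\text{ accepted}}
 [\psi_\pi(\tilde\Sigma)-\tau/2,\ \psi_\pi(\tilde\Sigma)+\tau/2]$
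\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is a constant $C=C(s,\Lambda)$ with the following property. Let
$\alpha,\tau\in(0,1)$, put $C_\tau=(C/\tau)^C$, and let $n\ge C_\tau\log(d/\alpha)$.
For suitable $\eta$ and $h$, and every $\Sigma\in\mathcal P(d,s,\Lambda)$, with
probability at least $1-\alpha$,
\[
\eff\in\hat C\qquad\text{and}\qquad
\sup_{\psi\in\hat C}|\psi-\eff|\le\omega_\Sigma(\tau)+\tau .
\]
The running time is at most
\[
(nd)^C\exp\Big(C_\tau\,d\log d\,\sqrt{\log(d/\alpha)/n}\Big).
\]
\end{theorem}

\begin{remark}
Coverage does not require stability. The conclusions hold on a single event for all
pairs $(i,j)$, so the regions are simultaneous. Like those in \cite{SD}, they may be
disconnected.
\end{remark}

\begin{proof}
Take $\eta=c_1\tau$ and $\rho=(c_2\eta)^8$ for small constants $c_1,c_2$. The
condition on $n$ gives $\delta\le\rho$. Let $h$ be the bound on the number of hints in
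Lemma~\ref{lem:hints}. There are at most $d^{2h}$ sets of hints, which gives the
running time. We work on the event of Lemma~\ref{lem:pilot}.

Let $\pi$ be accepted. Then $|\Sigma_{k,k|S_\pi(k)}/\sigma^2-1|\le2\eta$ for all $k$.
By \eqref{eq:chol}, the matrix $\Sigma'=\sigma^2L_\pi L_\pi^T\in\mathcal M$ has effect
$\psi_\pi(\Sigma)$ and satisfies $\|\Sigma'-\Sigma\|\le C\eta\le\tau$. Hence
$|\psi_\pi(\tilde\Sigma)-\eff|\le\omega_\Sigma(\tau)+\delta$, and the second claim
follows.

For coverage, rescale to $\sigma^2=1$ and take the ordering $\pi$ of
Lemma~\ref{lem:hints}, with residuals $R_k$. It is accepted, since
$\operatorname{Var}(R_k)\ge1-C\rho^{1/8}\geq1-\eta+\delta$. Moreover,
\[
\psi_\pi(\Sigma)=\operatorname{Cov}(X_j,R_i)/\operatorname{Var}(R_i)
\quad\text{and}\quad \eff=\operatorname{Cov}(X_j,\varepsilon_i)
\]
differ by at most $C\rho^{1/8}\le\tau/2-\delta$. Thus $\eff\in\hat C$.
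\end{proof}

The initial estimate is a variant of the estimator in \cite{CLL}.

\begin{lemma}\label{lem:pilot}
There are a constant $C_0$ and an estimate $\tilde\Sigma$, computable in time
$(nd)^C$, with the following property. If $\Sigma\in\mathcal P(d,s,\Lambda)$ and
$\delta:=C_0\sqrt{\log(d/\alpha)/n}\le1$, then with probability at least $1-\alpha$,
\[
|\tilde\Sigma_{k,k|S}-\Sigma_{k,k|S}/\sigma^2|\le\delta,\qquad
|\psi_\pi(\tilde\Sigma)-\psi_\pi(\Sigma)|\le\delta
\qquad\text{for all }k,S,\pi,i,j .
\]
\end{lemma}

\begin{proof}
By Bernstein's inequality, with probability at least $1-\alpha$ the sample covariance
$\hat\Sigma$ is entrywise within $\lambda=C\sqrt{\log(d/\alpha)/n}$ of $\Sigma$. Put
$b=\Lambda\sqrt{s^2+1}$. For each $k$, enumerate supports and solve linear programs
to find a vector $z_k$ with at most $s^2+1$ nonzero entries such that
\[
\|z_k\|_1\le b,\qquad\|\hat\Sigma z_k-e_k\|_\infty\le b\lambda .
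\]
The vector $Ke_k$ is feasible. Every feasible vector has
$\|\Sigma z_k-e_k\|_\infty\le2b\lambda$, and hence
$\|z_k-Ke_k\|_\infty\le2b^2\lambda$.

Form a symmetric matrix $\tilde K$ by keeping whichever of $(z_k)_l$ and $(z_l)_k$
has the smaller modulus. Its rows are sparse, so $\|\tilde K-K\|\le C\lambda$. Let
$\tilde\Sigma$ be $\tilde K^{-1}$ divided by its smallest diagonal entry, and set
$\tilde\Sigma=I$ if the construction fails. Since $\sigma^2=\min_k\Sigma_{k,k}$, the
Lipschitz property gives the claim.
\end{proof}

\subsection{Few Hints Suffice}

The errors of the top-down method can accumulate. Once enough descendants of a node
have been placed too early, they reveal part of its error term, and the node may then
be mistaken for a source. We intervene with hints as soon as this begins. Each
intervention lowers one conditional variance by a fixed amount. As the product of all
conditional variances is fixed, interventions must be rare.

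\begin{lemma}\label{lem:hints}
Rescale so that $\sigma^2=1$, and let $\delta\le\rho\le1$. On the event of
Lemma~\ref{lem:pilot}, some set of at most $(C/\rho)^Cd\delta$ hints leads to a
complete ordering $\pi$ whose residuals $R_k=X_k-\mathbb E[X_k|X_{S_\pi(k)}]$ satisfy
\[
\operatorname{Var}(R_k-\varepsilon_k)\le C\rho^{1/4},\qquad k=1,\dots,d.
\]
\end{lemma}

\begin{proof}
For $l\notin S$, define
\[
q_l(S):=\sum_{k\in S}L_{k,l}^2=\|\operatorname{Cov}(X_S,\varepsilon_l)\|_2^2 .
\]
Vectors of regression coefficients have Euclidean norm at most $C$. The residual $R$
of $X_k$ given $X_S$ therefore satisfies
\begin{equation}\label{eq:leak}
|\operatorname{Cov}(R,\varepsilon_l)-L_{k,l}|\le C\sqrt{q_l(S)}.
\end{equation}

\emph{Relevant ancestors and descendants.} Let $P_l$ consist of the parents of $l$
and all $p\ne l$ with $L_{l,p}^2>\rho$. Since $\sum_pL_{l,p}^2=\Sigma_{l,l}$, we have
$|P_l|\le C/\rho$. There is also a set $H_l$ of proper descendants of $l$ with
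\begin{equation}\label{eq:heavy}
|H_l|\le(C/\rho)^C,\qquad\sum_{k\notin H_l\cup\{l\}}L_{k,l}^2\le\rho .
\end{equation}
Indeed, $Le_l=K^{-1}(I-B)^Te_l$, and $(I-B)^Te_l$ has bounded norm and at most $s+1$
nonzero entries. Approximate $K^{-1}$ by a polynomial in $K$, as in \cite{DMS}. A
Neumann series with $O(\log(C/\rho))$ terms gives a vector within $\sqrt\rho$ of
$Le_l$. Since $K$ is sparse, this vector has at most $(C/\rho)^C$ nonzero entries.
Let $H_l$ be the proper descendants of $l$ in its support.

\emph{Choice of hints.} Run the inner loop of Algorithm~\ref{alg}, starting without
hints. After each step, \emph{mark} every unplaced node $l$ for which $q_l(S)$ has
just exceeded $\rho$. When $l$ is marked, add the hints
\[
(p,l)\ \text{ for }p\in P_l,\qquad (l,k)\ \text{ for }k\in H_l\setminus S .
\]
Every hint points from an ancestor to a descendant. The first unplaced node of a true
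causal ordering has all its ancestors in $S$, so its conditional variance is at most
one and it is eligible. The run therefore completes.

The second node of a hint is unplaced when that hint is added. Supplying all hints at
the start thus leaves each chosen node eligible at its turn, and can only remove
competitors. Consequently, the final set of hints reproduces the same run.

\emph{Accuracy.} We claim that $q_l(S)\le C\sqrt\rho$ as long as $l$ is unplaced.
Consider a step that places some $k\neq l$ while $l$ is unmarked. If $k$ is marked,
then $l\notin P_k$, so $L_{k,l}^2\le\rho$. If $k$ is unmarked, then
$q_k(S),q_l(S)\le\rho$, and Bessel's inequality gives
\[
1+2\delta\ge\operatorname{Var}(R_k)\ge
\operatorname{Cov}(R_k,\varepsilon_k)^2+\operatorname{Cov}(R_k,\varepsilon_l)^2 .
\]
By \eqref{eq:leak} and $L_{k,k}=1$, the first square is at least $1-C\sqrt\rho$.
A second use of \eqref{eq:leak} gives $L_{k,l}^2\le C\sqrt\rho$. In both cases,
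$q_l(S)\le C\sqrt\rho$ after the step. Once $l$ is marked, the hints and
\eqref{eq:heavy} allow a further increase of at most $\rho$. This proves the claim.
Applying \eqref{eq:leak} when $k$ is placed, we obtain
\[
\operatorname{Var}(R_k-\varepsilon_k)
=\operatorname{Var}(R_k)+1-2\operatorname{Cov}(R_k,\varepsilon_k)
\le2\delta+C\rho^{1/4}.
\]

\emph{Number of hints.} A marked node $l$ is placed after its parents. With
$S=S_\pi(l)$, it follows that
\[
\operatorname{Var}(R_l)=\operatorname{Var}(\varepsilon_l|X_S)
\le1-q_l(S)/\|\Sigma\|\le1-c\rho .
\]
If $M$ nodes are marked, then
\[
1=\det\Sigma=\prod_k\operatorname{Var}(R_k)\le\exp(2d\delta-c\rho M).
\]
Thus $M\le Cd\delta/\rho$, and each marked node contributes at most $(C/\rho)^C$
hints.
\end{proof}

\section{Lower Bounds for Total Causal Effects}\label{sec:lower}

In this section, we show that the search in Algorithm~\ref{alg} cannot be shortened
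substantially by any method. The proof provides absolute constants $\theta>0$ and
$\tau_0\in(0,\theta/10]$, which define the class of stable models
\[
\mathcal S(d,s):=\{\Sigma\in\mathcal P(d,s,2):\omega_\Sigma(\tau_0)\le\theta/10\}.
\]
An estimator $\hat\psi$ is \emph{accurate} on a class if
\[
P_\Sigma\big(|\hat\psi-\eff|<\theta/2\big)\ge2/3
\]
for every $\Sigma$ in the class. A confidence region that covers the effect and has
diameter below $\theta/2$, with probability at least $2/3$, yields an accurate
estimator by choosing any of its points.

\subsection{The Trade-off}

\begin{theorem}\label{thm:lower}
For every rational $\epsilon\in(0,1)$ there are $s$ and $d_0$ such that the following
holds for $d\ge d_0$ and $n\le d^2$. Suppose that an estimator uses $n$ observations,
runs in time $T$, and is accurate on $\mathcal S(d,s)$. With this estimator as a
subroutine, one can decide the satisfiability of 3-CNF formulas with at most
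$d^{1-\epsilon}/(10\sqrt n)$ clauses in time $(Td)^{O(1)}$, with error probability at
most $1/3$.
\end{theorem}

Together, Theorems~\ref{thm:upper} and \ref{thm:lower} give our main conclusion.

\begin{corollary}\label{cor:main}
Let $\gamma\in(0,2)$ be rational and $n=\lceil d^\gamma\rceil$.
\begin{enumerate}
\item[(i)] For every $s$, some estimator that is accurate on $\mathcal S(d,s)$ runs in
time $\exp(O(d^{1-\gamma/2}\log^{3/2}d))$.
\item[(ii)] Assume rETH. For every $\kappa\in(0,1-\gamma/2)$ there is an $s$ such that
no estimator with running time $\exp(O(d^\kappa))$ is accurate on $\mathcal S(d,s)$
for all large $d$.
\item[(iii)] Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an $s$ such that
no polynomial-time estimator is accurate on $\mathcal S(d,s)$ for all large $d$.
Without a time limit, $O(\log d)$ observations suffice on this class.
\end{enumerate}
\end{corollary}

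\begin{proof}
The positive statements follow from Theorem~\ref{thm:upper} with $\tau=\tau_0$ and
$\alpha=1/3$. For (ii), choose $\epsilon$ with $\kappa<1-\gamma/2-\epsilon$. A formula
with $m$ clauses is covered by Theorem~\ref{thm:lower} for some
$d=O(m^{1/(1-\gamma/2-\epsilon)})$. It would then be decided in time $2^{o(m)}$. The
same choice of $d$ is polynomial in $m$, which gives (iii).
\end{proof}

We prove Theorem~\ref{thm:lower} through the exact cover problem. An \emph{instance}
is an indexed family of sets with one to three elements each, in which every element
belongs to one to three sets. An \emph{exact cover} is a subfamily that contains
every element exactly once. The next proposition says that we can simulate data from
a model encoding an exact cover without knowing that cover.

\begin{proposition}\label{prop:sim}
Fix a rational $\epsilon\in(0,1)$. There is an $s$ such that the following holds for
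large $d$ and $n\le d^2$. Given an instance with at most $d^{1-\epsilon}/\sqrt n$ sets
and a distinguished set $F^*$, one can simulate in polynomial time $n$ observations in
$\R^d$ with these properties. For each exact cover $\mathcal E$ there is a finite
family $\mathcal P_{\mathcal E}\subset\mathcal P(d,s,2)$ such that:
\begin{enumerate}
\item[(i)] The simulated law is within $O(d^{-1/2})$ in total variation of a mixture
of the laws $N(0,\Sigma)^{\otimes n}$, $\Sigma\in\mathcal P_{\mathcal E}$.
\item[(ii)] On $\mathcal P_{\mathcal E}$, we have $\eff\ge\theta$ if
$F^*\in\mathcal E$, and $\eff=0$ otherwise.
\item[(iii)] If $F^*$ belongs to all exact covers or to none, then
$\mathcal P_{\mathcal E}\subset\mathcal S(d,s)$.
\end{enumerate}
\end{proposition}

\begin{remark}
Some restriction such as stability is needed for running time to be the issue. Take
one element and two sets that contain it. Both cases of (ii) then occur. Hence no
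estimator at all is accurate on $\mathcal P(d,s,2)$ when $n\le d^{2-2\epsilon}/4$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first recall a reduction to one-in-three satisfiability, in the manner of
\cite{Sch}. Replace a variable with $k$ occurrences by binary unknowns
$y_1,\dots,y_{2k}$ subject to $y_l+y_{l+1}=1$. Odd copies stand for the variable and
even copies for its negation. Replace a clause $\ell_1\vee\ell_2\vee\ell_3$ by
\[
\bar\ell_1+z_1+z_2=1,\qquad \ell_2+z_2+z_3=1,\qquad\bar\ell_3+z_3+z_4=1,
\]
with four new binary unknowns and a fresh copy for each literal. These equations are
solvable exactly when the clause holds. Regard equations as elements and unknowns as
sets. This gives an instance with ten sets per clause, which has an exact cover if
and only if the formula is satisfiable.

Suppose that an exact cover exists. Pick a set $F^*$ and run the estimator on
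$O(\log d)$ independently simulated samples. Select $F^*$ if most estimates exceed
$\theta/2$, and discard it otherwise. If all exact covers agree about $F^*$,
Proposition~\ref{prop:sim} makes this decision correct with probability at least
$1-1/(3d)$. If they disagree, either decision leaves an exact cover available. This
way of handling a promise goes back to \cite{ESY}.

After selecting $F^*$, delete its elements and all sets that meet it. After
discarding it, delete only $F^*$. Repeat, stopping if a remaining element lies in no
set. There are at most $d$ rounds, and with probability at least $2/3$ the selected
sets form an exact cover. We declare the formula satisfiable only after verifying
this.
\end{proof}

It remains to prove Proposition~\ref{prop:sim}. We first build a sparse network whose
precision matrix is the same for all exact covers. We then close it with components
that make each orientation acyclic while hiding which one is used.

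\subsection{Reversible Components}\label{sec:components}

A model with unit error variances has the quadratic form
\begin{equation}\label{eq:squares}
x^TKx=\sum_k\Big(x_k-\sum_lB_{k,l}x_l\Big)^2 .
\end{equation}
We define $K$ by adding the forms of small components and of the links between them.
Put $f(a)=1-e^{-a}$. A \emph{link} of weight $a$ between nodes $k$ and $l$ contributes
$-2\sqrt{f(a)}\,x_kx_l$. It becomes the edge $k\to l$ if the component of $k$ supplies
a term $f(a)x_k^2$ and the component of $l$ supplies $x_l^2$, because the three terms
sum to $(x_l-\sqrt{f(a)}\,x_k)^2$.

A \emph{junction} is a single node with $\nu\ge1$ links of the same weight $a$. Its
form is $(1+(\nu-1)f(a))x^2$. It supplies exactly the required terms when one link is
incoming and the others are outgoing.

A \emph{splitter} has three nodes $0,1,2$, which carry one link each, of weights
$a_1+a_2$, $a_1$ and $a_2$. Let $f_0,f_1,f_2$ be the corresponding values of $f$, so
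that $f_0=f_1+f_2-f_1f_2$. With $b_1^2=f_1/(1-f_2)$ and $b_2^2=f_2$, its form is
\begin{align}
&x_1^2+x_2^2+(x_0-b_1x_1-b_2x_2)^2+f_0x_0^2\nonumber\\
&\quad=x_0^2+\big(x_1-b_1(1-f_2)x_0\big)^2+(x_2-b_2x_0+b_1b_2x_1)^2
+f_1x_1^2+f_2x_2^2 .\label{eq:splitter}
\end{align}
The identity follows by comparing coefficients. On the left, the links at $1$ and $2$
are incoming and the link at $0$ is outgoing. On the right, all three are reversed.
The edges inside the splitter are acyclic in both cases.

Fix a small absolute constant $a>0$, and set
\[
\theta=\sqrt{f(a)},\qquad N=\lceil\sqrt n\,d^{\epsilon/2}\rceil,\qquad
r=\lceil8/\epsilon\rceil .
\]
The network has a junction for each element $e$. For each set $F$ it has two junctions
$i_F$ and $j_F$. Each of these has two links of weight $|F|a$, one of which joins them
to each other. Their other links continue as follows.
\begin{itemize}
\item At $j_F$, a binary tree of splitters divides the link into $|F|$ links of weight
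$a$. These end at the junctions of the elements $e\in F$. If $|F|=1$, no splitter is
needed.
\item At $i_F$, a binary tree of splitters divides the link into $|F|N$ links of
weight $a/N$. They are labeled by the pairs $(e,g)$ with $e\in F$ and $1\le g\le N$.
\end{itemize}
The at most three links with label $(e,g)$ end in a common component, called a
\emph{mask}. We take $i=i_{F^*}$ and $j=j_{F^*}$.

Given an exact cover $\mathcal E$, direct the links of each $F\in\mathcal E$ along
\[
\text{masks}\longrightarrow i_F\longrightarrow j_F\longrightarrow\text{elements},
\]
and direct those of every other set the opposite way. All junctions and splitters then
supply the required terms. Each mask has exactly one outgoing link. To avoid cycles, a
mask must have no directed path from an incoming link to the outgoing one. It must
also conceal which link is outgoing.

\subsection{Masks}

We conceal the direction by priors with matching moments, a classical device for
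minimax lower bounds \cite{LNS,CL}. The work lies in finding such priors inside the
equal-variance model. In this subsection, constants may depend on $r$.

We use three results from graph theory; see \cite{Die}. There are graphs of
arbitrarily large girth and minimum degree (Erd\H{o}s). A graph of average degree at
least $4k$ has a $k$-connected subgraph (Mader). A $2k$-edge-connected graph has $k$
edge-disjoint spanning trees (Nash-Williams and Tutte). Hence we may fix a graph $J$
of girth at least $6r$ with $r$ edge-disjoint spanning trees. A shortest cycle of $J$
contains three vertices at mutual distance at least $2r$, which we call
\emph{terminals}.

Let $\mathcal O$ be the set of acyclic orientations of $J$ in which every ancestor of
a terminal is within distance $r$ of that terminal. Fix a vertex $z$. For
$o\in\mathcal O$, let $D(o)$ be the vector of out-degrees of the vertices other than
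$z$.

\begin{lemma}\label{lem:poly}
No nonzero polynomial of degree at most $r$ vanishes at all $D(o)$, $o\in\mathcal O$.
\end{lemma}

\begin{proof}
Take any $k\le r$ distinct edges, and consider the forest that they form on the
vertices of $J$. By the girth condition, no other edge joins two vertices of one
component. The terminals lie in different components, and no edge joins two of these
three components. Order all components with these three first, and direct the edges
between components forward. Each of the $2^k$ orientations of the chosen edges now
gives a member of $\mathcal O$. In particular, $\mathcal O\neq\emptyset$.

Suppose that a polynomial of degree $k\in\{1,\dots,r\}$ vanishes on $D(\mathcal O)$.
Reversing an edge changes $D$ by the signed incidence vector of the edge, with
coordinate $z$ deleted. Taking the alternating sum over the $2^k$ orientations shows
that the $k$th derivative of the polynomial, a constant multilinear form, vanishes on
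the incidence vectors of any $k$ distinct edges. The incidence vectors of a spanning
tree form a basis. Expanding the $l$th argument in the basis given by the $l$th tree
shows that the form is zero. This contradicts the degree being $k$.
\end{proof}

Let $t>0$ be a small constant, to be chosen depending on $r$, and put $w=f(a/N)/t$.
Note that $w=O(1/N)$ tends to zero. A mask has the vertices of $J$ as its nodes, and
its links are attached to distinct terminals. We write $v'$ for the other end of the
link at terminal $v$.

The mask has a parameter $y$ near zero, indexed by the vertices other than $z$. Let
$Q(y)$ be the symmetric matrix whose off-diagonal entries are $-\sqrt w$ on the edges
of $J$ and zero elsewhere. Its diagonal is determined by
\[
Q(y)_{k,k}=1+y_k\quad(k\ne z),\qquad\det Q(y)=e^{a/N}.
\]
The mask and its links together contribute
\begin{equation}\label{eq:mask}
x_J^TQ(y)x_J-2\sum_v\beta_v(y)x_vx_{v'},\qquad
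\beta_v(y):=\sqrt{f(a/N)\big/(Q(y)^{-1})_{v,v}} .
\end{equation}
Here $\beta_v(y)$ replaces the usual link coefficient $\sqrt{f(a/N)}$. This definition
does not refer to the directions of the links. The entries in \eqref{eq:mask} are
holomorphic and bounded on a complex neighborhood of $y=0$ that does not depend on
$w$, for small $w$.

\begin{lemma}\label{lem:mask}
For small $t$ and large $d$, each terminal $u$ has a finitely supported law $\mu_u$ on
vectors $\xi$ with $\|\xi\|_\infty\le C$ such that the following hold.
\begin{enumerate}
\item[(i)] The three laws have the same moments up to order $r$.
\item[(ii)] Let $y=w\xi$ with $\xi$ in the support of $\mu_u$, and let the link at $u$
be the only outgoing one. Add to \eqref{eq:mask} the terms
$x_{u'}^2+f(a/N)\sum_{v\ne u}x_{v'}^2$ supplied by the neighboring components. Up to
errors $O(w^{r/2})$ in its coefficients, the result is a sum of squares as in
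\eqref{eq:squares}, one for each node of $J\cup\{u'\}$. The associated graph is
acyclic and has no directed path from any $v'$, $v\neq u$, to $u'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $u$ and $o\in\mathcal O$. Let $A_u$ consist of $u$ and its ancestors in $o$, and
choose a topological ordering of $o$ that starts with $A_u$. Let $Q'$ have the same
off-diagonal entries as $Q(y)$. Choose its diagonal from the last node to the first so
that every expression \eqref{eq:pivot} equals one. Then $Q'=(I-B')^T(I-B')$, where
$B'$ is strictly lower triangular in this ordering, and
\[
Q'_{k,k}=1+wD_k(o)+O(w^{3/2}),\qquad k\neq z.
\]
Put $G=(Q')^{-1}$, $\beta^2=(e^{a/N}-1)/G_{u,u}$ and $Q=Q'+\beta^2e_ue_u^T$. As
$\det Q'=1$, the rank-one update formulas give
\[
\det Q=e^{a/N},\qquad\beta^2(Q^{-1})_{u,u}=f(a/N).
\]
Thus $Q=Q(w\xi)$ and $\beta=\beta_u(w\xi)$ for a vector
$\xi=\xi_u(o)=D(o)+O(t+\sqrt w)$.

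For (i), let $\Phi(\xi)$ list all monomials of degree at most $r$, including the
constant. By Lemma~\ref{lem:poly}, the matrix with columns $\Phi(D(o))$ has full row
rank. For small $t$ and $w$, the linear system
\[
\sum_{o\in\mathcal O}p_o\Phi(\xi_u(o))=\frac1{|\mathcal O|}\sum_{o\in\mathcal O}\Phi(D(o))
\]
therefore has a solution close to the uniform vector. Its entries are positive and sum
to one. Let $\mu_u$ give mass $p_o$ to $\xi_u(o)$. The right-hand side does not depend
on $u$, as required.

For (ii), put $g_v=\beta_v(I-B')Ge_v$ for the incoming links. Then
$(I-B')^Tg_v=\beta_ve_v$, and so
\begin{align*}
&(x_{u'}-\beta_ux_u)^2+\Big\|(I-B')x_J-\sum_{v\ne u}g_vx_{v'}\Big\|_2^2\\
&\qquad=x_J^TQx_J-2\sum_v\beta_vx_vx_{v'}+x_{u'}^2
+\sum_{v_1,v_2\ne u}\beta_{v_1}\beta_{v_2}G_{v_1,v_2}x_{v_1'}x_{v_2'} .
\end{align*}
The Neumann series for $G$ shows that $G_{k,l}=O(w^{r/2})$ whenever $k$ and $l$ have
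distance at least $r$ in $J$. This applies to distinct terminals. By the rank-one
update formula, it also gives $G_{v,v}=(Q^{-1})_{v,v}+O(w^{r/2})$ for $v\ne u$. The
last sum thus equals $f(a/N)\sum_{v\ne u}x_{v'}^2$ up to the stated error.

Finally, the rows of $I-B'$ indexed by $A_u$ are supported on $A_u$, and $A_u$ has
distance at least $r$ from the other terminals. The entries of $g_v$ on $A_u$ are
therefore $O(w^{r/2})$. Set them to zero, which adds an error of the same order. No
edge now enters $A_u$, and the only parent of $u'$ is $u\in A_u$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sim}}

The network has $O(d^{1-\epsilon/2})$ nodes. Add independent standard normal variables
to reach dimension $d$. Let $K(\mathbf y)$ be the resulting matrix, where $\mathbf y$
collects the parameters of all masks. Outside the masks, each row of $K(\mathbf y)-I$
has at most four nonzero entries, all $O(\sqrt a)$. If the mask parameters are $O(w)$,
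the masks and their links contribute $o(1)$ in operator norm. Hence
\begin{equation}\label{eq:near}
\|K(\mathbf y)-I\|\le C\sqrt a
\end{equation}
for large $d$, with an absolute constant $C$.

To simulate, fix one terminal $u_0$. Independently for each mask, draw
$\xi\sim\mu_{u_0}$ and set $y=w\xi$. Then draw $n$ observations from
$N(0,K(\mathbf y)^{-1})$. This takes polynomial time and uses no exact cover.

\medskip\noindent\emph{The models and their effects.}
Fix an exact cover $\mathcal E$ and direct the links as in
Section~\ref{sec:components}. For each mask, draw $\xi$ from the law $\mu_u$ of its
outgoing terminal instead. The junction forms, \eqref{eq:splitter} and
Lemma~\ref{lem:mask}(ii) give a matrix $K=(I-B)^T(I-B)$ with
\begin{equation}\label{eq:round}
\|K-K(\mathbf y)\|_F=O(\sqrt d\,w^{r/2}).
\end{equation}
The two matrices differ only in rows of mask nodes and their neighbors. The graph of
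$B$ is acyclic. Indeed, we may place all sets $A_u$ first, then the nodes belonging to
sets in $\mathcal E$, the element junctions, the nodes belonging to the other sets,
and finally the remaining mask nodes. All degrees are at most $s:=|J|+3$.

The bound \eqref{eq:near} also holds for $K$. For small $a$, it follows that
$\Sigma=K^{-1}\in\mathcal P(d,s,2)$. Let $\mathcal P_{\mathcal E}$ be the family of
these matrices. If $F^*\in\mathcal E$, then $i$ is the only parent of $j$, and
$\eff=\sqrt{f(|F^*|a)}\ge\theta$. Otherwise $j$ is a parent of $i$, and the effect is
zero. This proves (ii).

\medskip\noindent\emph{Indistinguishability.}
We change the law of one mask at a time. Condition on the parameters of all other
masks, and write $K(y)$ for the matrix as a function of the remaining one. Let $p_y$
be the density of $n$ observations from $N(0,K(y)^{-1})$, continued holomorphically in
$y$.

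For $\|\xi\|_\infty\le C$ and complex $\zeta$ near zero, we have
$\|K(\zeta\xi)-K(0)\|_F\le C|\zeta|$. Let $K_1$ and $K_2$ be the real and imaginary
parts of $K(\zeta\xi)$, and put $W=K_1^{-1/2}K_2K_1^{-1/2}$. If
$|\zeta|\le c/\sqrt n$, then
\[
\int|p_{\zeta\xi}|=\Big(\frac{|\det K(\zeta\xi)|}{\det K_1}\Big)^{n/2}
=\det(I+W^2)^{n/4}\le\exp(Cn|\zeta|^2)\le2 .
\]
By Cauchy's formula, the coefficient of $\zeta^k$ in $p_{\zeta\xi}$ has $L^1$ norm at
most $2(\sqrt n/c)^k$. It is also a homogeneous polynomial of degree $k$ in $\xi$. For
$k\le r$, its expectation is thus the same under $\mu_u$ and $\mu_{u_0}$, by
Lemma~\ref{lem:mask}(i). Setting $\zeta=w$ and summing over $k>r$ bounds the change in
total variation by $O((\sqrt n\,w)^{r+1})$.

There are at most $d$ masks. By Pinsker's inequality, replacing $K(\mathbf y)$ with
$K$ costs $O(\sqrt n\,\|K-K(\mathbf y)\|_F)$. In view of \eqref{eq:round}, the total
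distance is
\[
O\big(d(\sqrt n\,w)^{r+1}+\sqrt{nd}\,w^{r/2}\big)=O(d^{-1/2}),
\]
since $\sqrt n\,w=O(d^{-\epsilon/2})$, $r\ge8/\epsilon$ and $n\le d^2$. This proves
(i).

\medskip\noindent\emph{Stability.}
All constants in this step are absolute. Let $\Sigma\in\mathcal P_{\mathcal E}$, and
let $\Sigma'\in\mathcal M$ satisfy $\|\Sigma'-\Sigma\|\le\tau_0$. Let $\pi$ be a causal
ordering for $\Sigma'$. By the Lipschitz property, the conditional variances of
$\Sigma$ along $\pi$ are within $C\tau_0$ of a common value. Their product is
$\det\Sigma=1$, so
\begin{equation}\label{eq:flat}
|\Sigma_{k,k|S_\pi(k)}-1|\le C\tau_0\qquad\text{for all }k .
\end{equation}

Let $k$ be an element junction, a junction $j_F$, or a splitter node between these.
The off-diagonal part of its row in $K$ has squared norm $O(a)$. From
\eqref{eq:pivot}, \eqref{eq:near} and \eqref{eq:flat}, we get
\begin{equation}\label{eq:balance}
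\sum_{l\text{ after }k}K_{k,l}^2=K_{k,k}-1+O(a^{3/2}+\tau_0).
\end{equation}
Each $K_{k,l}^2$ and $K_{k,k}-1$ is an integer multiple of $a$, up to $O(a^2)$. Choose
first $a$ and then $\tau_0$ small enough that \eqref{eq:balance} forces these integer
multiples to balance exactly. This has three consequences for the ordering $\pi$.
\begin{itemize}
\item Each of these junctions has exactly one earlier neighbor.
\item In a splitter, node $1$ lies between node $0$ and its own link neighbor, and the
same holds for node $2$. The entry joining $1$ and $2$ plays no role, as its square is
$O(a^2)$.
\item The later neighbors of node $0$ are either exactly $1$ and $2$, or exactly its
link neighbor.
\end{itemize}
Thus the links from $i_F$ through $j_F$ to the elements of $F$ all point forward in
$\pi$ or all point backward. Every element has one incoming link. The sets $F$ for
which $i_F$ precedes $j_F$ therefore form an exact cover.

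Under the hypothesis of (iii), this cover agrees with $\mathcal E$ about $F^*$. If
$F^*\notin\mathcal E$, then $j$ precedes $i$ in $\pi$ and both effects are zero. If
$F^*\in\mathcal E$, then $i$ precedes $j$, and under $\Sigma$ we have
$X_j=\mathcal C_\Sigma(i\to j)X_i+\varepsilon_j$. By \eqref{eq:flat} for $k=j$, the
projection of $\varepsilon_j$ on $(X_i,X_{S_\pi(i)})$ has variance at most $C\tau_0$.
Its coefficient on $X_i$ is $\psi_\pi(\Sigma)-\mathcal C_\Sigma(i\to j)$, which is
thus at most $C\sqrt{\tau_0}$ in modulus. Also,
$\mathcal C_{\Sigma'}(i\to j)=\psi_\pi(\Sigma')$ is within $C\tau_0$ of
$\psi_\pi(\Sigma)$. We conclude that
$\omega_\Sigma(\tau_0)\le C\sqrt{\tau_0}\le\theta/10$ for small $\tau_0$. This proves
(iii).\qed

\section{Discussion}\label{sec:discussion}

For sparse equal-variance models, the computational cost of structure uncertainty is
governed by $d/\sqrt n$. Up to logarithmic factors, this many hints repair the greedy
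method. Conversely, nearly this many binary decisions can be hidden from a sample of
size $n$. Observations beyond the first $O(\log d)$ are not needed to locate a stable
effect to fixed accuracy, but they continue to save computation until $n$ is about
$d^2$.

Strieder and Drton \cite{SD} suggest using partial expert knowledge when the full
search is out of reach. Lemma~\ref{lem:hints} quantifies what such knowledge can
achieve. Some $O(d\sqrt{\log d/n})$ correct statements about ancestry let a single
greedy pass approximate all total effects. Which statements are needed depends on the
sample and on the true model.

Our results have limitations. The lower bounds rest on complexity assumptions and
concern worst-case models. Their degree bound grows as $\epsilon$ decreases, and we do
not know whether one fixed degree gives the same exponent. The algorithm requires
bounds on the degree and the spectrum, its constants are not practical, and it does
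not aim at regions of length $n^{-1/2}$. The lower bound extends to larger classes
that include dense graphs, but \eqref{eq:heavy} uses sparsity. Whether dense models
obey the same trade-off remains open.

\end{document}
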